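\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Site}{\mathbb{S}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\Diff}{\mathbf{Diff}}
\newcommand{\reals}{\mathbf{real}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\pure}[1]{\overline{#1}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\Ex}{\mathrm{Ex}}

\begin{document}
\title{Diffeologies versus Smooth Toposes\\ at Higher Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Diffeologies versus Smooth Toposes at Higher Types}
\institute{}
\maketitle

\begin{abstract}
We compare two semantics for a differentiable language with reals, products and
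function types: diffeological spaces, and topos models of synthetic differential
geometry. We show that the topos built from closed ideals of smooth functions has
exactly the diffeological functionals, at every type. We show that the Dubuc topos
and the smooth Zariski topos agree with diffeological spaces at a type if and only
if its order is at most two. For the Dubuc topos we trace this to a finiteness
property of the derivatives of third order functionals. As a consequence, the
expectation over a random periodic function with compactly supported law exists in
that topos precisely when the function can be generated smoothly from finitely many
bounded random numbers. Finally, from order four the Dubuc topos has functionals
that are not diffeological, so that the two semantics are incomparable.
\end{abstract}

\section{Introduction}
A denotational account of automatic differentiation (AD) has to say which higher
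order functions are smooth. Huot, Staton and V\'ak\'ar~\cite{hsv20,hsv22} answer
with diffeological spaces, and prove forward-mode AD correct on that basis. They
point out that other notions of space could serve, and that there is a parallel
approach through synthetic differential geometry~\cite{cgm}. The synthetic approach
is attractive because it gives a derivative to every map, whatever its type.

This raises the question of whether the choice of model matters. For continuous
functionals over the natural numbers it largely does not: many constructions give
the same hierarchy~\cite{hyland,longley}. In this paper we answer the question for
smooth functionals, for four standard smooth toposes (Fig.~\ref{fig:overview}).
It turns out that there is more than one notion of smooth higher order function.

\begin{figure}[t]
\centering
\begin{tabular}{l@{\quad}|@{\quad}c@{\quad}c@{\quad}c}
 & order $\le 2$ & order $3$ & order $\ge 4$\\ \hline
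Cahiers topos (known~\cite{kock,kockreyes}) & same & same & same\\
topos of closed ideals & same & same & same\\
smooth Zariski topos & same & some missing & some missing\\
Dubuc topos & same & some missing & some missing, some new
\end{tabular}
\caption{The functionals of each topos, compared with the diffeological ones.}
\label{fig:overview}
\end{figure}

\subsubsection{A functional of order three.}
A loss on real functions has type $(\reals\to\reals)\to\reals$. Suppose that we
want a primitive that averages a loss $F$ over a random function:
\begin{equation}\label{eq:example}
F\ \longmapsto\ \mathbb{E}\Big[F\Big(\lambda y.\ \textstyle\sum_{j\ge1}2^{-j}\xi_j\sin(2\pi jy)\Big)\Big],
\end{equation}
where the $\xi_j$ are independent and uniform on $[-1,1]$. This is a smooth map of
diffeological spaces. If we truncate the series, we get a finite dimensional
integral, which exists in all four toposes. We will see that
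\eqref{eq:example} itself does not exist in the Dubuc topos.

\subsubsection{From dual numbers to ideals.}
Forward-mode AD runs a program on the dual numbers $C^\infty(\RR)/(x^2)$. A map in
a smooth topos must run, in a compatible way, on a whole family of rings
$C^\infty(\RR^n)/I$. So we are asking to which of these number systems an arbitrary
smooth functional can be extended.

The obvious method is to lift the argument to a smooth family over $\RR^n$, apply
the functional, and reduce modulo $I$. At higher types we cannot count on such a
lift. We use instead lifts of each \emph{finite} degree of differentiability, which
come from orthogonal projections in Sobolev spaces, and we patch the results
together. For closed ideals this gives a unique answer.

For other ideals there is an obstruction. Two losses are equal modulo $I$ as soon as
they are equal modulo $I$ along every finite dimensional family of functions. We
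construct ideals for which an infinite dimensional integral still tells two such
losses apart.

\subsubsection{Related work and context.}
Categories of smooth spaces are compared in~\cite{baez,stacey}. Convenient vector
spaces are cartesian closed~\cite{fk,km}, and it follows that they give the same
type hierarchy over $\RR$ as diffeological spaces.

The toposes that we consider are developed in~\cite{dubuc79,dubuc81,mr}. The closest
earlier result is due to Kock~\cite{kock}, with a correction by Kock and
Reyes~\cite{kockreyes}: convenient vector spaces embed in the Cahiers topos,
preserving exponentials. This gives the first row of Fig.~\ref{fig:overview}, and
we reuse its idea of letting Weil algebras act on functionals
(Lemma~\ref{lem:weil}). Maps of order two, in particular distributions, were related
to their classical counterparts in~\cite{quereyes,mr}. Our \S\ref{sec:two} is a
version of this, included because we need it. We know of no earlier determination
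of the last three rows from order three onwards.

The question is modelled on the coincidence problem for continuous real
functionals~\cite{bes}. Our analytic tools are Whitney's spectral
theorem~\cite{whitney,malgrange}, Boman's theorem~\cite{boman,fk}, and the familiar
device of threading a smooth curve through a fast converging sequence~\cite{km}.

\subsubsection{Summary of contributions.}
We compare the models by a logical relation (\S\ref{sec:setting}), and prove the
following.
\begin{itemize}
\item The semantics agree at all types for every site whose rings are separated by
its Weil algebras. This includes the site of all closed ideals
(Th.~\ref{thm:closed}).
\item In the Dubuc topos, the derivative of a third order functional, tested on
losses that sample their argument in a fixed compact interval, is supported on a
finite dimensional family (Th.~\ref{thm:support}).
\item We determine which compactly supported laws on periodic functions have an
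expectation operator in the Dubuc topos (Th.~\ref{thm:measure}). It follows that
Kock's embedding theorem fails for that topos (Cor.~\ref{cor:functor}).
\item We prove that order two is the exact limit of agreement for the Dubuc and
smooth Zariski toposes, and that the Dubuc topos has new functionals from order four
(Th.~\ref{thm:main}).
\end{itemize}

\section{Two semantics for a simple language}\label{sec:setting}

\subsubsection{The language.}
We use the simple language of~\cite[\S2]{hsv20}. Its types are built from $\reals$
by finite products and function types. Its terms are those of the simply typed
$\lambda$-calculus, with real constants, $+$, $*$ and the sigmoid function. We leave
out the empty product, so that the usual notion of \emph{order} is meaningful:
$\ord(\reals)=0$, the order of a product is the largest order of a factor, and
$\ord(\tau\to\sigma)=\max(\ord(\tau)+1,\ord(\sigma))$. The \emph{pure types} are
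$\pure0=\reals$ and $\pure{k+1}=\pure k\to\reals$.

By currying, every type is definably isomorphic to a product, of the same order, of
types $\reals$ and $\sigma\to\reals$. Using constant functions, $\reals$ is a
definable retract of every type. By induction, $\pure k$ is a definable retract of
every type of order at least $k$.

\subsubsection{Diffeological semantics.}
A diffeological space is a set with a collection of maps into it from open subsets
of Euclidean spaces, called plots. The collection contains the constants and is
closed under smooth reparameterization and gluing. A map is smooth if it preserves
plots, and it suffices to check this for plots with domain some $\RR^m$. The
resulting category $\Diff$ is cartesian closed, and we interpret the language in it
with $\sem\reals=\RR$. We write $\OO(X)$ for the function space $\Diff(X,\RR)$.

\subsubsection{Synthetic semantics.}
A \emph{locus} is a pair $(n,I)$, where $I$ is an ideal of $C^\infty(\RR^n)$. We
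also write it as $\ell A$, where $A=C^\infty(\RR^n)/I$. A morphism $(m,J)\to(n,I)$
is a smooth map $\phi:\RR^m\to\RR^n$ with $h\circ\phi\in J$ for all $h\in I$. Two
such maps are identified if their components are congruent modulo $J$. We write
$\RR^n$ for $(n,0)$.

Let $\mm_a$ be the ideal of functions vanishing at $a$. A \emph{Weil locus} is a
locus $(n,J)$ with $\mm_a^{j+1}\subseteq J\subseteq\mm_a$ for some $a$ and $j$. Its
ring, a Weil algebra, consists of truncated Taylor polynomials. The reals and the
dual numbers are examples.

\begin{definition}
A \emph{site} is a full subcategory $\Site$ of loci that contains every $\RR^n$ and
has the following property. For $(n,I)\in\Site$ and $m\ge0$ there is an ideal $I[m]$
such that $(n+m,I[m])$, with the two projections, is the product
$(n,I)\times\RR^m$ in $\Site$.
\end{definition}

\begin{example}[Standard sites~\cite{mr}]
\begin{itemize}
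\item $\LL$ consists of all loci. Here $I[m]$ is the ideal generated by $I$. This is
the site of the \emph{smooth Zariski topos}.
\item $\GG$ consists of the loci whose ideal is \emph{germ-determined}: it contains
every function that agrees near each point with one of its elements. Here $I[m]$
consists of the functions that are locally in the ideal generated by $I$. This is
the site of the \emph{Dubuc topos}.
\item $\FF$ consists of the loci whose ideal is closed in the Fr\'echet topology.
Here $I[m]$ is the closure of the ideal generated by $I$.
\item The products of Weil loci with Euclidean spaces form the site of the
\emph{Cahiers topos}.
\end{itemize}
\end{example}

We interpret each type $\tau$ as a presheaf $\tau^\Site$ on $\Site$, using the
cartesian closed structure, with $\reals^\Site$ represented by $\RR$. Thus
$\reals^\Site(\ell A)=A$. Each of the toposes above consists of the sheaves for a
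subcanonical topology. Products and exponentials of sheaves are calculated as for
presheaves, so $\tau^\Site$ is also the interpretation in the topos, and the
topology will play no role.

For a presheaf $P$, the elements of $P(\ell A)$ are said to be \emph{at stage}
$\ell A$. Those at stage $\RR^0$ are \emph{global}, and we use them at every stage.
We write $\phi^*$ for restriction along $\phi$, and $[p]$ for the restriction of
$p\in P(\RR^n)$ to $(n,I)$. An element of $Q^P$ at stage $\ell A$ is a natural
transformation $\Psi:\ell A\times P\to Q$. We write its values as $\Psi(\phi,e)$,
and abbreviate $\Psi(\id,e)$ to $\Psi(e)$.

\subsubsection{Comparing the semantics.}
We use a Kripke logical relation, in the style of~\cite{jt}. For all $m$
simultaneously, we relate plots $\RR^m\to\sem\tau$ to elements of
$\tau^\Site(\RR^m)$:
\begin{itemize}
\item at $\reals$, both are smooth functions on $\RR^m$, and $\sim$ is equality;
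\item at product types, $\sim$ is defined componentwise;
\item at function types, $f\sim\Psi$ if for all smooth $\phi:\RR^k\to\RR^m$ and all
$p\sim e$ over $\RR^k$ we have $\big(u\mapsto f(\phi(u))(p(u))\big)\sim\Psi(\phi,e)$.
\end{itemize}

\begin{definition}
The two semantics \emph{agree at $\tau$} if $\sim$ is a bijection at $\tau$ for
every~$m$. A point of $\sem\tau$ is \emph{synthetic} if it is related to some global
element of $\tau^\Site$. A global element is \emph{diffeological} if it is related
to some point.
\end{definition}

\begin{lemma}[Fundamental lemma]\label{lem:fund}
The two interpretations of a term send related arguments to related results.
\end{lemma}
\begin{proof}
The relation is preserved by smooth reparameterization, and each basic operation
acts by composition with the same smooth function on both sides. The claim follows
by induction on typing derivations.\qed
\end{proof}
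In particular, agreement is invariant under definable isomorphisms, and a term with
synthetic parameters denotes a synthetic point.

\subsubsection{Two tools from calculus.}
The first tool is a form of Hadamard's lemma.
\begin{lemma}\label{lem:had}
Let $\Phi:\OO(X)\to\RR$ be smooth, let $p,q_1,\dots,q_r:\RR^n\to\OO(X)$ be plots, and
let $h_1,\dots,h_r\in C^\infty(\RR^n)$. Then
$\Phi\circ(p+\sum_lh_lq_l)-\Phi\circ p$ lies in the ideal generated by
$h_1,\dots,h_r$.
\end{lemma}
\begin{proof}
The function $f(x,s)=\Phi(p(x)+\sum_ls_lq_l(x))$ is smooth, and
$f(x,h(x))-f(x,0)=\sum_lh_l(x)\int_0^1\partial_{s_l}f(x,t\,h(x))\,dt$.\qed
\end{proof}

For the second, let $\NN=\{1,2,\dots\}$ and $t_i=1/i$. Fix smooth functions
$\beta_i\ge0$ with pairwise disjoint compact supports in $(0,\infty)$ and with
$\beta_i(t_i)=1$. Let $b_i\ge1$ be the $C^i$ norm of $\beta_i$. Consider a Fr\'echet
space with increasing seminorms $\|\cdot\|_i$. If $b_i\|v_i-v\|_i\le2^{-i}$ for
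all~$i$, then
\begin{equation}\label{eq:curve}
t\ \mapsto\ v+\textstyle\sum_i\beta_i(t)\,(v_i-v)
\end{equation}
is a smooth curve, with value $v_i$ at $t_i$ and $v$ at $0$. Every convergent
sequence has a subsequence to which this applies. In particular, smooth real
functions on $\RR^m\times\OO(\RR)$ are continuous for the Fr\'echet topology.

\section{Agreement at all types for closed ideals}\label{sec:closed}

\begin{definition}
A site $\Site$ is \emph{separated} if for every $\ell A\in\Site$ and every nonzero
$b\in A$ there are a Weil locus $\ell W\in\Site$ and a morphism $w:\ell W\to\ell A$
with $w^*b\ne0$.
\end{definition}

We use two classical results.
\begin{itemize}
\item \emph{Whitney's spectral theorem}~\cite{whitney}, \cite[Ch.~II]{malgrange}.
Let $\Omega\subseteq\RR^n$ be open and $j\le\infty$. A function lies in the closure
of an ideal of $C^j(\Omega)$ if and only if, at every point, each of its Taylor
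polynomials of finite degree at most $j$ is that of an element of the ideal.
\item \emph{Boman's theorem for Banach spaces}~\cite[\S4.3]{fk}. A real function on
a Banach space that is smooth along all smooth curves is infinitely Fr\'echet
differentiable.
\end{itemize}

By Whitney's theorem, a closed ideal $I$ is the intersection of the ideals
$I+\mm_a^{j+1}$. So $\FF$ and the Cahiers site are separated. So is the site of all
closed subsets of Euclidean spaces, with their vanishing ideals, where points
suffice.

Conversely, every ideal in a separated site is an intersection of closed ideals,
and hence closed. It follows that in a separated site
\begin{equation}\label{eq:slices}
f(-,u)\in I\ \text{ for all }u\in\RR^m\quad\Longrightarrow\quad f\in I[m].
\end{equation}
Indeed, by mollifying in $u$ and taking Riemann sums, we see that $f$ is a limit of
finite sums $\sum_lf(x,u_l)\rho_l(u)$, and these lie in $I[m]$.

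\subsubsection{Functions with values in a ring.}
Give $A=C^\infty(\RR^n)/I$ the quotient diffeology. By a partition of unity, its
plots on $\RR^m$ are exactly the maps $u\mapsto[f(-,u)]$ with
$f\in C^\infty(\RR^{n+m})$. For a diffeological space $X$, define a presheaf on loci
by
\[P_X(\ell A)=\Diff(X,A).\]
Then $P_X(\RR^m)$ is the set of plots $\RR^m\to\OO(X)$. Moreover $P_1$ is
represented by $\RR$, and $P_X\times P_Y\cong P_{X\uplus Y}$. We will show that, on
a separated site, these presheaves are also closed under exponentials.

\begin{lemma}\label{lem:weil}
Let $\ell W=(n,J)$ be a Weil locus. Every element of $P_X(\ell W)$ has the form
$[p]$ for a plot $p:\RR^n\to\OO(X)$. For smooth $\Phi:\OO(X)\to\RR$, the formula
$\Phi_W[p]=[\Phi\circ p]$ defines a map $P_X(\ell W)\to W$, naturally in $\ell W$.
\end{lemma}
\begin{proof}
Let $\mm_a^{j+1}\subseteq J$. The space $W$ has a finite basis of classes of
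polynomials, and the coordinates for this basis are smooth. This gives the first
claim.

Suppose $[p]=[p']$, and expand $p'-p$ at $a$ by Taylor's formula. The integral
remainder has the form $\sum_{|\alpha|=j+1}(x-a)^\alpha q_\alpha$ with plots
$q_\alpha$. For each $z\in X$, the Taylor polynomial of $x\mapsto(p'-p)(x)(z)$ lies
in the finite dimensional space of polynomials of degree at most $j$ in $J$, and it
depends smoothly on $z$. So $p'-p$ is a finite sum $\sum_lh_lq_l$ with $h_l\in J$
and plots $q_l$, and Lemma~\ref{lem:had} gives $[\Phi\circ p]=[\Phi\circ p']$.
Naturality is clear from the formula.\qed
\end{proof}

The next lemma is the main step. It says that the values of a functional at all
Weil stages fit together into one smooth function.

\begin{lemma}\label{lem:key}
Let $\ell A=(n,I)$ be a locus, let $e\in P_X(\ell A)$, and let $\Phi:\OO(X)\to\RR$
be smooth. There is $b\in A$ such that $w^*b=\Phi_W(w^*e)$ for every morphism
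$w:\ell W\to\ell A$ from a Weil locus.
\end{lemma}
\begin{proof}
Put $W_{a,j}=C^\infty(\RR^n)/(I+\mm_a^{j+1})$, which is a Weil algebra or zero. Let
$b_{a,j}\in W_{a,j}$ be the value of $\Phi_{W_{a,j}}$ on the restriction of $e$ (or
zero). Every $w$ factors through some $\ell W_{a,j}$ with $|a|<j$. So it suffices to
find a smooth function whose class in $W_{a,j}$ is $b_{a,j}$ whenever $|a|<j$. Note
that a $C^j$ function also has a class in $W_{a,j}$, that of its Taylor polynomial.

\emph{Step 1: a solution of class $C^j$.} Fix $j$ and choose $k>j+n/2$. The map
$x\mapsto\delta_x$ into the Sobolev space $H^{-k}(\RR^n)$ is of class $C^j$. Let $H$
be the closed subspace of $H^{-k}(\RR^n)$ consisting of the distributions that are
supported in the closed ball of radius $j$ and vanish on $I$. Let $\pi$ be the
orthogonal projection onto $H$, and put $d(x)=\pi\delta_x$. Define a linear map
\[\hat e:H\to\OO(X),\qquad \hat e(T)(z)=T(e(z)).\]
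Let $q$ be a plot of $X$, and write $e(q(u))=[f(-,u)]$ with $f$ smooth. Then
$\hat e(T)(q(u))=T(\chi f(-,u))$, where $\chi$ has compact support and equals $1$
near the ball. This is jointly smooth in $T$ and $u$. So $\hat e$ is well defined
and sends smooth curves to plots. By Boman's theorem, $\Phi\circ\hat e$ is
infinitely Fr\'echet differentiable. Hence $f_j=\Phi\circ\hat e\circ d$ is of class
$C^j$.

We claim that $f_j$ has class $b_{a,j}$ when $|a|<j$. We may assume $W_{a,j}\ne0$.
Let $d_a$ be the Taylor polynomial of $d$ at $a$ of degree $j$, and let $p$ be the
plot $\hat e\circ d_a$. By the chain rule, $f_j$ and $\Phi\circ p$ have the same
class. So it suffices to show that $p$ and $e$ have the same restriction to
$\ell W_{a,j}$. A linear functional on $W_{a,j}$ is a distribution
$T=\sum_{|\alpha|\le j}c_\alpha\partial^\alpha|_a$ that vanishes on $I$. It lies in
$H$, and therefore
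\[\textstyle\sum_\alpha c_\alpha\,\partial^\alpha d_a(a)
=\pi\big(\sum_\alpha c_\alpha\,\partial^\alpha_x\delta_x|_{x=a}\big)=\pi T=T.\]
By linearity, $T\big(x\mapsto p(x)(z)\big)=\hat e(T)(z)=T(e(z))$ for all $z\in X$.
This proves the claim.

\emph{Step 2: patching.} By naturality, $b_{a,j+1}$ maps to $b_{a,j}$. So at each
point of the open ball of radius $j$, the Taylor polynomial of degree $j$ of
$f_{j+1}-f_j$ is that of an element of $I$. By Whitney's theorem, $f_{j+1}-f_j$ is a
$C^j$ limit on that ball of combinations of elements of $I$ with $C^j$
coefficients. Approximating the coefficients by smooth functions, we find $h_j\in I$
such that $f_{j+1}-f_j-h_j$ has $C^j$ norm at most $2^{-j}$ on the closed ball of
radius $j-1$. The sequence $f_l-\sum_{j<l}h_j$ then converges, with all derivatives
and uniformly on compact sets, to a smooth function $f$. For $|a|<j\le l$, the
$l$-th term has class $b_{a,j}$ in $W_{a,j}$. Hence so does $f$, and we take
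$b=[f]$.\qed
\end{proof}

\begin{proposition}\label{prop:extend}
On a separated site, every smooth map $\Phi:\OO(X)\to\OO(Y)$ extends to a natural
transformation $\Phi_*:P_X\to P_Y$, with $\Phi_*p=\Phi\circ p$ for plots $p$.
\end{proposition}
\begin{proof}
For $e\in P_X(\ell A)$ and $y\in Y$, let $(\Phi_*e)(y)\in A$ be given by
Lemma~\ref{lem:key} for the functional $F\mapsto\Phi(F)(y)$. It is unique by
separation. Uniqueness gives naturality and the formula for plots.

It remains to see that $\Phi_*e:Y\to A$ is smooth. Let $q:\RR^m\to Y$ be a plot.
The space $\OO(X)\times\RR^m$ is $\OO(X')$, where $X'$ is $X$ with $m$ points added.
Apply Lemma~\ref{lem:key} at stage $\ell A\times\RR^m$ to the element
$(\pi_1^*e,\pi_2)$ and the functional $(F,u)\mapsto\Phi(F)(q(u))$. This gives the
class of some $f\in C^\infty(\RR^{n+m})$. By uniqueness, its restriction along
$(\id,u)$ is $(\Phi_*e)(q(u))$. So $(\Phi_*e)(q(u))=[f(-,u)]$, which is a plot.\qed
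\end{proof}

\begin{proposition}\label{prop:exp}
Let $Z=\OO(X)\times Y$, and let $\ev:\OO(Z)\times\OO(X)\to\OO(Y)$ be evaluation. On
a separated site, the transpose $\kappa:P_Z\to P_Y^{P_X}$ of $\ev_*$ is an
isomorphism.
\end{proposition}
\begin{proof}
For $g\in P_Z(\ell A)$ and a global element $F\in\OO(X)$ we have
$\kappa(g)(F)=g(F,-)$. Indeed, this holds when $g$ is a plot, hence at Weil stages
by Lemma~\ref{lem:weil}, and hence at all stages by separation. So $\kappa$ is
injective.

Now let $\Psi:\ell A\times P_X\to P_Y$ be natural, and put $g(F,y)=\Psi(F)(y)$. Let
$p:\RR^m\to\OO(X)$ and $q:\RR^m\to Y$ be plots. Then $\Psi(\pi_1,\pi_2^*p)$ is a
smooth map from $Y$ to the ring of $\ell A\times\RR^m$. Its composite with $q$ is
represented by a smooth function $f(x,u,v)$, and naturality gives
$g(p(u),q(v))=[f(-,u,v)]$. So $g$ is smooth, that is, $g\in P_Z(\ell A)$.

The transformations $\Psi$ and $\kappa(g)$ agree on the pairs $(\id,F)$. By
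\eqref{eq:slices} they agree on the pairs $(\pi_1,\pi_2^*p)$. By
Lemma~\ref{lem:weil}, every pair at a Weil stage is a restriction of one of these,
so they agree at Weil stages. By separation they are equal.\qed
\end{proof}

\begin{theorem}[Agreement at all types]\label{thm:closed}
For a separated site, and in particular for $\FF$, the synthetic and diffeological
semantics agree at every type.
\end{theorem}
\begin{proof}
Put $X_\reals=1$ and $X_{\tau\to\sigma}=\OO(X_\tau)\times X_\sigma$, and take
disjoint unions at product types. By induction, using Prop.~\ref{prop:exp}, we have
$\sem\tau\cong\OO(X_\tau)$ and $\tau^\Site\cong P_{X_\tau}$. Over $\RR^m$, both sides
of $\sim$ thus become the set of plots $\RR^m\to\OO(X_\tau)$, and application becomes
pointwise evaluation on both sides. By induction, $\sim$ is equality.\qed
\end{proof}

\section{Agreement up to order two for general ideals}\label{sec:two}
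In this section $\Site$ is $\GG$ or $\LL$. Up to definable isomorphism, a type
$\sigma$ of order at most one is a product of types $\reals$ and
$\reals^k\to\reals$. So $\sem\sigma=\OO(M)$, where $M$ is a finite disjoint union of
Euclidean spaces. The elements of $(\reals^k\to\reals)^\Site$ at stage $(n,I)$ form
the ring $C^\infty(\RR^{n+k})/I[k]$. Hence the semantics agree at $\sigma$, and
every element of $\sigma^\Site$, at any stage, is the restriction $[p]$ of a plot.

\begin{proposition}\label{prop:two}
For $\GG$ and for $\LL$, the semantics agree at all types of order at most two.
\end{proposition}
\begin{proof}
It suffices to treat $\sigma\to\reals$ with $\sigma$ as above. Parameters in $\RR^m$
can be absorbed into $\sigma$, so we need only consider global elements. A natural
transformation $\sigma^\Site\to\reals^\Site$ gives a function $\Phi:\OO(M)\to\RR$ on
global elements. By naturality it sends a plot $p$ to $\Phi\circ p$, so that $\Phi$
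is smooth, and it sends $[p]$ to $[\Phi\circ p]$. So it is determined by $\Phi$.

Conversely, let $\Phi$ be smooth. We must show that $[p]=[p']$ at stage $(n,I)$
implies $\Phi\circ p'-\Phi\circ p\in I$. For $\LL$ this is Lemma~\ref{lem:had}.

For $\GG$, fix $a\in\RR^n$. Choose compactly supported functions $\chi_k$ on $M$
such that on each compact set $\chi_k=1$ for all large $k$. Put
$p_k=p+\chi_k\cdot(p'-p)$. We claim that, for some $k$, the functions
$\Phi\circ p_k$ and $\Phi\circ p'$ agree near $a$.

If not, choose points $x_k$ where they differ, so close to $a$ that
\eqref{eq:curve} gives a smooth curve $\gamma$ with $\gamma(t_k)=x_k$. Put
$v_k=p_k(x_k)-p'(x_k)$. By the mean value theorem, $s\mapsto\Phi(p'(x_k)+sv_k)$ has
a derivative $c_k\neq0$ at some point $s_k$. On each compact subset of $M$ almost
all $v_k$ vanish, so
\[q(t,s)=p'(\gamma(t))+\textstyle\sum_k\beta_k(t)\,(s_k+sk/c_k)\,v_k\]
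is a plot. But $\partial_s(\Phi\circ q)(t_k,0)=k$ is unbounded as $t_k\to0$. This
contradiction proves the claim.

Let $\rho$ have compact support in $\RR^n$ and equal $1$ near $a$. The function
$\rho\cdot(p_k-p)$ on $\RR^n\times M$ has compact support and is locally in the
ideal generated by $I$. By a partition of unity it is a finite sum $\sum_lh_lq_l$
with $h_l\in I$. By Lemma~\ref{lem:had} and the claim, $\Phi\circ p'-\Phi\circ p$
agrees near $a$ with an element of $I$. As $a$ was arbitrary and $I$ is
germ-determined, it lies in $I$.\qed
\end{proof}

From now on we write $E=\sem{\pure1}=C^\infty(\RR)$, so that $\sem{\pure2}=\OO(E)$.
We identify a plot $G$ of $\OO(E)$ with the related element of $\pure2^\Site$. This
element acts by
\begin{equation}\label{eq:action}
G(\phi,[p])=\big[x\mapsto G(\phi(x))(p(x))\big].
\end{equation}

\section{Derivatives of third order functionals in the Dubuc topos}\label{sec:three}

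\subsubsection{Patches and cylinder functions.}
A \emph{patch} is a subset of $E$ of the form $p(K)$, where $p:\RR^m\to E$ is a plot
and $K\subseteq\RR^m$ is compact. The union of two patches is contained in a patch,
as one sees from the plot $(t,u,u')\mapsto(1-t)p(u)+tp'(u')$.

For $y\in[-1,1]^r$, write $\ev_y(f)=(f(y_1),\dots,f(y_r))$. A \emph{cylinder
function} is an element of $\OO(E)$ of the form $\varphi\circ\ev_y$, where $\varphi$
is smooth with compact support in $\RR^r$.

Fix a sequence $(g_i)$ of cylinder functions. Call a set $S\subseteq\NN$ \emph{thin}
if there is a patch $C$ such that $g_i$ is nonzero somewhere on $C$ for all but
finitely many $i\in S$. Finite sets are thin, and thin sets are closed under subsets
and finite unions.

We now put multiples of all the $g_i$ on one curve. Let $p$ be a plot of $E$ and let
$K$ be compact. On $K$, the derivatives of $g_i\circ p$ of order at most $k$ are
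bounded by $c_{i,k}(1+c)^k$. Here $c$ bounds the derivatives of $p(u)(y)$ of order
at most $k$ on $K\times[-1,1]$, while $c_{i,k}\ge1$ is increasing in $k$ and does not
depend on $p$ or $K$. Choose $\eta_i>0$ with $\eta_ib_ic_{i,i}\le2^{-i}$. Then
$h_S=\sum_{i\in S}\eta_i\beta_i$ is smooth for every $S\subseteq\NN$, and
$G_0(t)=\sum_i\eta_i\beta_i(t)g_i$ is a plot $\RR\to\OO(E)$. As the $\beta_i$ have
disjoint supports,
\begin{equation}\label{eq:factor}
h_S(t)\,G_0(t)=\textstyle\sum_{i\in S}\eta_i^2\beta_i(t)^2g_i .
\end{equation}
Put $G=h_\NN G_0$, so that $G(t_i)=\eta_i^2g_i$.

We say that $[f]\in C^\infty(\RR^n)/J$ \emph{vanishes on} an open set $V$ if $f$
agrees on $V$ with an element of $J$.

\begin{lemma}[Finiteness]\label{lem:thin}
Let $\Psi$ be an element of $\pure3^\GG$ at a stage $(n,J)$. Every point of $\RR^n$
has an open neighbourhood $V$ such that $\Psi(\eta_i^2g_i)-\Psi(0)$ vanishes on $V$
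for all $i$ outside a thin set.
\end{lemma}
\begin{proof}
Consider the ideal
\[I=\{h\in C^\infty(\RR)\mid \{i\mid h(t_i)\ne0\}\text{ is thin}\}.\]
Membership of $I$ depends only on the germ at $0$, so $(1,I)$ is in $\GG$.

We first show that $G$ restricts to zero at stage $(1,I)$. Let $(m,J')\in\GG$, let
$\phi:(m,J')\to(1,I)$, and let $p:\RR^m\to E$ be a plot. For a closed ball
$K\subseteq\RR^m$, let $S$ be the set of $i$ such that $g_i$ is nonzero somewhere on
$p(K)$. This set is thin, so $h_S\in I$ and $h_S\circ\phi\in J'$. By
\eqref{eq:factor},
\[G(\phi(x))(p(x))=h_S(\phi(x))\cdot G_0(\phi(x))(p(x))\qquad\text{for }x\in K.\]
So the function in \eqref{eq:action} is locally in $J'$, and hence in $J'$, as
required.

At stage $(n,J)\times\RR$, write $\Psi(\pi_1,\pi_2^*G)-\Psi(\pi_1,0)=[f]$. By
naturality,
\[[f(-,t_i)]=\Psi(\eta_i^2g_i)-\Psi(0).\]
Let $J^+$ consist of the functions on $\RR^n\times\RR$ that are locally in the ideal
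generated by $J$, in the first $n$ variables, and $I$, in the last. The locus
$(n+1,J^+)$ is in $\GG$. It maps to $(n,J)\times\RR$ by the identity, and its second
projection factors through $(1,I)$. So $\pi_2^*G$ restricts to zero there, and
$f\in J^+$.

Given $a\in\RR^n$, we can therefore write, on a neighbourhood
$V\times(-\delta,\delta)$ of $(a,0)$,
\[f(x,t)=f_0(x,t)+\textstyle\sum_{l=1}^rh_l(t)f_l(x,t),\]
with $f_0$ in the ideal generated by $J$ and with $h_l\in I$. For all $i$ outside a
thin set we have $t_i<\delta$ and $h_1(t_i)=\dots=h_r(t_i)=0$. For these $i$, the
function $f(-,t_i)$ agrees on $V$ with $f_0(-,t_i)\in J$.\qed
\end{proof}

A program of type $\pure3$ calls its argument at finitely many functions, so its
derivative is supported on a finite subset of $E$. Every functional of the Dubuc
topos retains a form of this property.

\begin{theorem}[Finite dimensional support]\label{thm:support}
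Let $\Phi\in\sem{\pure3}$ be synthetic for $\GG$, and let $F\in\OO(E)$. There is a
patch $C$ such that
\[\tfrac{d}{ds}\,\Phi(F+sg)\big|_{s=0}=0\]
for every cylinder function $g=\varphi\circ\ev_y$ for which the support of $\varphi$
is disjoint from $\ev_y(C)$.
\end{theorem}
\begin{proof}
For any $g\in\OO(E)$, write $L(g)$ for this derivative. The functional $L$ is
definable from $\Phi$, $F$ and the second order functional $f\mapsto f'(0)$. So it
is smooth and synthetic, by Lemma~\ref{lem:fund} and Prop.~\ref{prop:two}. Also
$L(cg)=cL(g)$ for $c\in\RR$.

For each finite union $Q\subseteq\RR^r$ of closed rational boxes, choose a countable
dense set of smooth functions supported in $Q$. Let $(g_i)$ list the cylinder
functions made from these and from rational $y$, each infinitely often. By
Lemma~\ref{lem:thin} at stage $\RR^0$, the set $\{i\mid L(g_i)\neq0\}$ is thin. Let
$C$ be a patch that witnesses this. Because of the repetitions, $L(g_i)=0$ for
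\emph{every} $i$ such that $g_i$ is zero on $C$.

Let $\varphi\circ\ev_y$ be as in the statement. Choose $Q$ containing the support of
$\varphi$ and disjoint from the compact set $\ev_y(C)$. Choose $\varphi_k\to\varphi$
in the dense set for $Q$, and rational $y^k\to y$. For large $k$ the set
$\ev_{y^k}(C)$ is disjoint from $Q$, so $L(\varphi_k\circ\ev_{y^k})=0$. After passing
to a subsequence, \eqref{eq:curve} gives a smooth curve through the pairs
$(\varphi_k,y^k)$ and $(\varphi,y)$. This induces a plot of $\OO(E)$, along which $L$
is continuous. Hence $L(\varphi\circ\ev_y)=0$.\qed
\end{proof}

\subsubsection{Expectation operators.}
Let $\mu$ be a Borel probability measure with compact support in the Fr\'echet
space $E$, and put $\Ex_\mu(F)=\int F\,d\mu$. For a plot $u\mapsto F_u$, all the
derivatives $\partial_u^\alpha F_u(f)$ are smooth, hence continuous, on
$\RR^m\times E$. So we may differentiate under the integral, and
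$\Ex_\mu\in\sem{\pure3}$.

\begin{theorem}[Synthetic expectations]\label{thm:measure}
Suppose that the support of $\mu$ is compact and consists of functions of period
$1$. Then $\Ex_\mu$ is synthetic for $\GG$ if and only if $\mu$ is the image of a
compactly supported probability measure on some $\RR^m$ under a plot $\RR^m\to E$.
\end{theorem}
\begin{proof}
If $\mu$ is the image of $\nu$ under $p$, then $\Ex_\mu(F)=\int F(p(u))\,d\nu(u)$.
This is definable from $p$, which has order one, and integration against $\nu$, which
has order two. So it is synthetic.

Conversely, suppose that $\Ex_\mu$ is synthetic. It is linear, so it is its own
derivative. Let $C=p(K)$ be given by Theorem~\ref{thm:support}, and let $f$ be in
the support of $\mu$. Then $\ev_y(f)\in\ev_y(C)$ for all tuples $y$ in $[-1,1]$.
Otherwise there would be $\varphi\ge0$, positive at $\ev_y(f)$ and supported away
from $\ev_y(C)$, and $\varphi\circ\ev_y$ would have positive integral. By compactness
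of $K$, there is a single $u\in K$ such that $p(u)=f$ on $[-1,1]$.

Choose a smooth $\chi$ supported in $[-1,1]$ with
$\sum_{k\in\mathbb Z}\chi(y+k)=1$, and define a plot by
$q(u)(y)=\sum_k\chi(y+k)\,p(u)(y+k)$. If $p(u)$ agrees on $[-1,1]$ with a periodic
function $f$, then $q(u)=f$. So $\mu$ is supported in $q(K)$. The continuous
surjection $K\to q(K)$ of compact metric spaces has a Borel section, and we take the
image of $\mu$ under it.\qed
\end{proof}

\begin{example}[Random Fourier series]\label{ex:fourier}
The functional \eqref{eq:example} is not synthetic for $\GG$. The law of the random
function has compact support, a continuous image of $[-1,1]^\NN$. The first $m+1$
sine coefficients map this support onto a box of positive volume. They map the image
of any plot $\RR^m\to E$ to a set of measure zero.
\end{example}

\begin{corollary}\label{cor:functor}
No cartesian closed functor from diffeological spaces, or from convenient vector
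spaces and smooth maps, to the Dubuc topos extends the standard embedding of the
spaces $\RR^n$ and their smooth maps.
\end{corollary}
\begin{proof}
Such a functor $\mathcal J$ would send each plot $p$ of $\sem{\pure k}$ to an element
$\mathcal Jp$ of $\pure k^\GG$, compatibly with application. We would get
$p\sim\mathcal Jp$ successively for $k=0,1,2,3$, since $\sim$ is a bijection at the
preceding type. This contradicts Example~\ref{ex:fourier}.\qed
\end{proof}

\section{New functionals, and the limit of agreement}\label{sec:four}
Since the Dubuc topos lacks some functionals of order three, a functional of order
four has fewer arguments to cope with. To exploit this, we choose cylinder functions
for which thin sets are small in a quantitative sense.

\begin{lemma}\label{lem:grid}
There are cylinder functions $g_i\ge0$, polynomials $e_i$ with $e_i\to0$ in $E$ and
$g_i(e_i)=1$, and a partition of $\NN$ into nonempty finite blocks $N_1,N_2,\dots$,
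such that every thin set $S$ is \emph{sparse}, meaning that
$|S\cap N_k|/|N_k|\to0$.
\end{lemma}
\begin{proof}
Fix $k$ and a tuple $y$ of $k$ distinct points of $[-1,1]$. Lagrange interpolation
is a linear section of $\ev_y:E\to\RR^k$. Choose $0<r\le1$ so small that it maps
$[0,r]^k$ to within distance $1/k$ of $0$, in a fixed metric on $E$. Choose an
integer $M_k\ge k/r$, and divide $[0,r]^k$ into $M_k^k$ cubes of side $r/M_k$. This
side is at least $M_k^{-2}$. Let the next $M_k^k$ indices form the block $N_k$, one
for each cube. For $i\in N_k$, let $e_i$ interpolate the centre of cube $i$, and let
$g_i=\varphi_i\circ\ev_y$, where $\varphi_i\ge0$ is supported in the interior of the
cube and equals $1$ at its centre.

Consider a patch $p(K)$ with $K\subseteq\RR^m$. The map $\ev_y\circ p$ is Lipschitz
on $K$ for the maximum norm, with a constant independent of $k$. So $K$ is covered
by at most $cM_k^{2m}$ sets whose images have diameter less than the side of a cube,
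with $c$ independent of $k$. Each image meets the interiors of at most $2^k$ cubes.
The proportion of $i\in N_k$ for which $g_i$ is nonzero somewhere on the patch is
therefore at most $c\,2^kM_k^{2m-k}$. This tends to $0$, because $M_k\ge k$.\qed
\end{proof}

For the rest of this section we use this sequence $(g_i)$, with $\eta_i$, $G_0$ and
$G$ as in \S\ref{sec:three}. Choose $\theta_k>0$ with $\theta_kb_k|N_k|\le2^{-k}$,
and consider the programs
\[L_k=\lambda F.\ \theta_k*\textstyle\sum_{i\in N_k}F\,e_i\quad:\ \pure3 .\]
The $e_i$ lie in a compact set. So for a plot $u\mapsto F_u$, the derivatives of
$F_u(e_i)$ are locally bounded, uniformly in $i$. It follows that $\sum_kL_k$ is a
point of $\sem{\pure3}$, and that $\Lambda(t)=\sum_k\beta_k(t)L_k$ is a plot of
$\sem{\pure3}$.

\subsubsection{A functional of order four.}
\begin{proposition}\label{prop:four}
Some global element of $\pure4^\GG$ is not diffeological.
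\end{proposition}
\begin{proof}
For an element $\Psi$ of $\pure3^\GG$ at a stage $(n,J)$, we define
\[\Xi(\Psi)=\sum_k\ \prod_{i\in N_k}\frac{\Psi(\eta_i^2g_i)-\Psi(0)}{\theta_k\eta_i^2}.\]
To make sense of the sum, note that a sparse set contains only finitely many whole
blocks. So by Lemmas~\ref{lem:thin} and~\ref{lem:grid}, $\RR^n$ is covered by open
sets $V$ on which all the terms beyond some $l_V$ vanish. Let $s_l$ represent the
$l$-th partial sum. Take a locally finite partition of unity $(\rho_V)$ subordinate
to the cover, and put $\Xi(\Psi)=[\sum_V\rho_Vs_{l_V}]$. For $l\ge l_V$ we have
$\rho_V\cdot(s_l-s_{l_V})\in J$. So every point has a neighbourhood on which
$\Xi(\Psi)-[s_l]$ vanishes for all large $l$. This property determines $\Xi(\Psi)$,
because $J$ is germ-determined, and it is preserved by restriction. Hence $\Xi$ is
natural, and it is a global element of $\pure4^\GG$.

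Apply $\Xi$ to the interpretation of the program $L_k$. All terms of the sum are
nonnegative, and the $k$-th is at least $1$, since
$L_k(\eta_i^2g_i)\ge\theta_k\eta_i^2$ for $i\in N_k$. On the other hand $\Xi(0)=0$.
If some $\xi\in\sem{\pure4}$ were related to $\Xi$, Lemma~\ref{lem:fund} would give
$\xi(\Lambda(t_k))=\xi(L_k)\ge1$ and $\xi(\Lambda(0))=0$. Then $\xi\circ\Lambda$
would be discontinuous at $0$.\qed
\end{proof}

\subsubsection{The site of all loci.}
The proof of Lemma~\ref{lem:thin} looks at one compact set at a time, which is not
enough for $\LL$. Sparse sets let us treat all compact sets at once.

\begin{proposition}\label{prop:zariski}
The point $\Phi=\sum_kL_k$ of $\sem{\pure3}$ is not synthetic for $\LL$.
\end{proposition}
\begin{proof}
Put $f=\Phi\circ G$, so that $f(t_i)>0$ for all $i$. Let $I$ be the ideal of those
$h\in C^\infty(\RR)$ such that $h(t_i)/f(t_i)\to0$ as $i\to\infty$ outside some
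sparse set. Then $f\notin I$, and $h_S\in I$ for sparse $S$. For small enough
$\delta_i>0$, the function $h=\sum_i\delta_i\beta_i$ is smooth and lies in $I$.

Let $p:\RR^m\to E$ be a plot. For each ball, the set of $i$ such that $g_i\circ p$ is
nonzero somewhere on the ball is sparse. So we can choose radii $r_k\to\infty$ so
slowly that
\[S=\textstyle\bigcup_k\{i\in N_k\mid g_i(p(u))\ne0\text{ for some }|u|\le r_k\}\]
is sparse. By \eqref{eq:factor},
\[G(t)(p(u))=h_S(t)\,G_0(t)(p(u))+h(t)\sum_{i\notin S}\frac{\eta_i^2}{\delta_i}\,\beta_i(t)\,g_i(p(u)).\]
The last sum is locally finite in $u$, and hence smooth. So the left side lies in
the ideal generated by $I$. By \eqref{eq:action}, $G$ restricts to zero at stage
$(1,I)$.

Suppose that $\Phi\sim\Psi$. Then $\Psi$ sends $G$ to $f$ and $0$ to $0$. Restricting
to $(1,I)$ gives $f\in I$, a contradiction.\qed
\end{proof}

\begin{theorem}[The limit of agreement]\label{thm:main}
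For the Dubuc topos and for the smooth Zariski topos, the synthetic and
diffeological semantics agree at a type $\tau$ if and only if $\ord(\tau)\le2$. If
$\ord(\tau)\ge3$, then for each of these toposes some point of $\sem\tau$ is not
synthetic. If $\ord(\tau)\ge4$, then in the Dubuc topos there is also a global
element of type $\tau$ that is not diffeological.
\end{theorem}
\begin{proof}
Agreement up to order two is Prop.~\ref{prop:two}. At the types $\pure3$ and
$\pure4$, the other claims are Example~\ref{ex:fourier} and
Props.~\ref{prop:zariski} and~\ref{prop:four}. For a general $\tau$, map these
examples along a definable section $\pure k\to\tau$. If the image were related to
anything, then by Lemma~\ref{lem:fund}, applied to the retraction, so would the
example be.\qed
\end{proof}

\section{Discussion and future work}

\subsubsection{Summary.}
The diffeological hierarchy over the reals does not change when we test functionals
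on infinitesimals, on singular closed sets, or on arbitrary closed ideals
(Th.~\ref{thm:closed}). It changes from order three when we admit all
germ-determined ideals (Th.~\ref{thm:main}). The Dubuc topos then has its own notion
of smooth functional, whose derivatives are constrained by
Theorem~\ref{thm:support}.

\subsubsection{Consequences for differentiable programming.}
By Lemma~\ref{lem:fund}, a closed program whose type has order at most two means the
same in all these models, whatever the orders of its subterms. In particular, the
correctness theorem for forward AD in~\cite[\S3]{hsv20} holds in each of them. The
choice of model starts to matter when we add primitives of order three, or quantify
over all functionals of that order. A language with the
expectation~\eqref{eq:example} has its intended synthetic semantics over $\FF$, but
not in the Dubuc topos.

\subsubsection{Open questions.}
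We have not described all the third order functionals of the Dubuc topos, and we do
not know whether they are determined by their values on global elements. We have not
shown that the smooth Zariski topos has new functionals at order four. The site of
finitely generated ideals is covered by neither of our methods. Finally, we have not
treated variant and list types, whose interpretation depends on the Grothendieck
topology.

\begin{thebibliography}{99}
\bibitem{baez} Baez, J.C., Hoffnung, A.E.: Convenient categories of smooth spaces.
Trans. Amer. Math. Soc. \textbf{363} (2011)
\bibitem{bes} Bauer, A., Escard\'o, M.H., Simpson, A.: Comparing functional paradigms
for exact real-number computation. In: Proc. ICALP (2002)
\bibitem{boman} Boman, J.: Differentiability of a function and of its compositions
with functions of one variable. Math. Scand. \textbf{20} (1967)
\bibitem{cgm} Cruttwell, G., Gallagher, J., MacAdam, B.: Towards formalizing and
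extending differential programming using tangent categories. In: Applied Category
Theory (2019)
\bibitem{dubuc79} Dubuc, E.J.: Sur les mod\`eles de la g\'eom\'etrie diff\'erentielle
synth\'etique. Cahiers Topologie G\'eom. Diff\'erentielle \textbf{20} (1979)
\bibitem{dubuc81} Dubuc, E.J.: $C^\infty$-schemes. Amer. J. Math. \textbf{103} (1981)
\bibitem{fk} Fr\"olicher, A., Kriegl, A.: Linear Spaces and Differentiation Theory.
Wiley (1988)
\bibitem{hsv20} Huot, M., Staton, S., V\'ak\'ar, M.: Correctness of automatic
differentiation via diffeologies and categorical gluing. In: Proc. FoSSaCS (2020).
arXiv:2001.02209
\bibitem{hsv22} Huot, M., Staton, S., V\'ak\'ar, M.: Higher order automatic
differentiation of higher order functions. Log. Methods Comput. Sci. \textbf{18}
(2022). arXiv:2101.06757
\bibitem{hyland} Hyland, J.M.E.: Filter spaces and continuous functionals. Ann. Math.
Logic \textbf{16} (1979)
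\bibitem{jt} Jung, A., Tiuryn, J.: A new characterization of lambda definability.
In: Proc. TLCA (1993)
\bibitem{kock} Kock, A.: Convenient vector spaces embed into the Cahiers topos.
Cahiers Topologie G\'eom. Diff\'erentielle Cat\'eg. \textbf{27} (1986)
\bibitem{kockreyes} Kock, A., Reyes, G.E.: Corrigendum and addenda to ``Convenient
vector spaces embed into the Cahiers topos''. Cahiers Topologie G\'eom.
Diff\'erentielle Cat\'eg. \textbf{28} (1987)
\bibitem{km} Kriegl, A., Michor, P.W.: The Convenient Setting of Global Analysis.
Amer. Math. Soc. (1997)
\bibitem{longley} Longley, J.: On the ubiquity of certain total type structures.
Math. Structures Comput. Sci. \textbf{17} (2007)
\bibitem{malgrange} Malgrange, B.: Ideals of Differentiable Functions. Oxford
University Press (1966)
\bibitem{mr} Moerdijk, I., Reyes, G.E.: Models for Smooth Infinitesimal Analysis.
Springer (1991)
\bibitem{stacey} Stacey, A.: Comparative smootheology. Theory Appl. Categ.
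\textbf{25} (2011)
\bibitem{quereyes} Van Qu\^e, N., Reyes, G.E.: Smooth functors and synthetic
calculus. In: The L.E.J. Brouwer Centenary Symposium. North-Holland (1982)
\bibitem{whitney} Whitney, H.: On ideals of differentiable functions. Amer. J. Math.
\textbf{70} (1948)
\end{thebibliography}
\end{document}
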